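\documentclass[a4paper,UKenglish]{lipics-v2021}
\hideLIPIcs
\nolinenumbers

\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\LL}{\mathbb{L}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\JL}{J_{\LL}}
\newcommand{\JB}{J_{\BB}}
\newcommand{\MB}{M_{\BB}}
\newcommand{\lo}{\mathsf{log}}
\newcommand{\be}{\mathsf{beh}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\degr}{\mathsf{deg}}
\newcommand{\cdegr}{\mathsf{cdeg}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\wit}{\mathit{wit}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\wal}{\mathrel{\triangleleft\!\triangleleft}}

\title{Witnesses for Fixpoint Games via a Second Galois Connection}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Logic and verification}
\keywords{Fixpoint games, witnesses, Galois connections, continuous lattices}

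\begin{document}

\maketitle

\begin{abstract}
  K\"onig and Messing turn finitary strategies in fixpoint games into
  witnesses, an abstract form of distinguishing formulas. They work
  with a Galois connection from a continuous logic lattice to a
  behaviour lattice whose left adjoint commutes with the functions on
  the two sides. Their theorem has two versions with separate proofs:
  a primal one, for a continuous function on a continuous lattice with
  a basis of irreducibles, and a dual one, for a co-proper function on
  a co-continuous lattice.

  We give one short, self-contained proof of both versions under the
  same assumptions. In either game, the sets of positions form a third
  lattice, which is linked to the behaviour lattice by another Galois
  connection of the same kind. Once the two connections are composed,
  the induction step of the witness construction takes one line. The
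  same equation translates witnesses back into strategies if the logic
  function is continuous.
\end{abstract}

\section{Introduction}

Termination probabilities, behavioural distances and, under reverse
inclusion, bisimilarity are all least fixpoints of monotone functions
on complete lattices. One pre-fixpoint is enough to bound such a
fixpoint from above. Evidence in the opposite direction is usually
built up inductively, as a distinguishing formula
\cite{HM85,Cle90,RB23}, an apartness proof \cite{GJ21} or a strategy
for the attacker in a game \cite{BKMP19}.

K\"onig and Messing \cite{KM26} relate formulas and strategies at the
level of lattices. Their main result constructs a \emph{witness} by
recursion along a finitary strategy, and bounds the number of
iterations of the logic that are needed to generate it. The result has
a \emph{primal} and a \emph{dual} version
\cite[Theorems~18 and~21]{KM26}. These differ in the rules of the
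game, in the player who attacks and in the hypotheses, and each has
its own proof. We know of no other proof of either version.

Our aim is to derive both versions from one equation. Theorem~\ref{thm:main}
has the same hypotheses, the same recursion and the same bound as the
original statements, and it covers every choice of finitary strategy
and auxiliary function. (Two misprints in the original statements are
discussed in Appendix~\ref{app:misprints}.) No result of \cite{KM26}
is used in our proofs.

\subparagraph*{Setup:} We are given a logic function
$\lo\colon\LL\to\LL$, a behaviour function $\be\colon\BB\to\BB$ and a
left adjoint $\alpha\colon\LL\to\BB$ that commutes with them. A game
position $b$ stands for a claim about the least fixpoint, namely
$b\ll\mu\be$ in the primal game and $\mu\be\not\sqsubseteq b$ in the
dual game. Let $\beta(d)$ be the set of positions whose claim holds
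with $d$ in place of $\mu\be$. Let $\pre(P)$ be the set of positions
at which the attacker can play one round using only members of $P$.
Under the hypotheses of either version, $\beta$ has exactly the
properties that were assumed of $\alpha$. It is a left adjoint, and
\[
  \LL\xrightarrow{\ \alpha\ }\BB\xrightarrow{\ \beta\ }\mathcal{P}(\Pos),
  \qquad \alpha\circ\lo=\be\circ\alpha,
  \qquad \beta\circ\be=\pre\circ\beta .
\]
Write $\sem{\ell}=\beta(\alpha(\ell))$. If a strategy reduces $b$ to
the set $S(b)$, and $\ell$ is the join of witnesses for the members of
$S(b)$, then
\[ b\in\pre(S(b))\subseteq\pre(\sem{\ell})=\sem{\lo(\ell)}. \]
As $\sem{-}$ preserves joins, a single basis element way-below
$\lo(\ell)$ is a witness for $b$.

This line replaces the two induction steps of
\cite[Propositions~29 and~30]{KM26}, and the rules for calculating
with degrees \cite[Lemma~25]{KM26} are no longer needed. The existence
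of finitary strategies and of the auxiliary functions is also proved
once for both games. What we keep from \cite{KM26} are the elementary
arguments that use irreducibility, continuity and compactness. They
appear in parts~1 and~3 of Proposition~\ref{prop:key}. The new
ingredient is part~2, the equation $\beta\circ\be=\pre\circ\beta$. Its
precursors, in particular \cite{BKP20}, are discussed in
Section~\ref{sec:conclusion}.

\section{Preliminaries}

We follow the notation of \cite{KM26} and refer to \cite{GHK80} for
background on continuous lattices. We write $f[A]$ for the image of a
set $A$ under $f$.

\subparagraph*{Lattices and Bases:} All lattices are complete. For a
monotone endofunction $f$ we put $f^0(\bot)=\bot$ and
$f^{i+1}(\bot)=f(f^i(\bot))$, and take joins at limit ordinals. This
chain is increasing and eventually equals the least fixpoint $\mu f$.

A set is \emph{directed} if it contains an upper bound for each of its
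finite subsets; in particular it is non-empty. Any join $\bigsqcup Y$
is the join of the directed set
$\{\bigsqcup F\mid F\subseteq Y\text{ finite}\}$. We write $x\ll y$
($x$ is \emph{way-below} $y$) if each directed set $D$ with
$y\sqsubseteq\bigsqcup D$ has a member above $x$. By this definition,
$x\ll y$ implies $x\sqsubseteq y$, the relations
$x'\sqsubseteq x\ll y\sqsubseteq y'$ imply $x'\ll y'$, and the
elements way-below $y$ are closed under finite joins. A lattice is
\emph{continuous} if each element is the join of the elements
way-below it.

A \emph{join basis} is a subset $J$ such that each element is a join
of members of $J$. An element $b$ is \emph{(way-below) irreducible}
if, for finite $F$, the relation $b\ll\bigsqcup F$ implies $b\ll y$
for some $y\in F$. Taking $F=\emptyset$ shows that $\bot$ is not
irreducible.

\subparagraph*{Scott Topology:} A set is \emph{open} if it is
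upward-closed and meets each directed set whose join it contains.
Compact sets and continuous functions are understood with respect to
this topology. Reversing the order gives the notions of
\emph{co-continuous} lattice, \emph{meet basis}, \emph{co-open} set
and \emph{co-compact} set. We write $d\wal b$ ($b$ is \emph{way-above}
$d$) if $b\ll d$ holds in the reversed order. A function $f$ is
\emph{co-proper wrt.}~$M$ if $\{d\mid f(d)\sqsubseteq b\}$ is
co-compact for all $b\in M$.

We need two textbook facts \cite{GHK80} and their duals.

\begin{lemma}
  \label{lem:basic}
  In a continuous lattice with join basis $J$, every element $x$
  satisfies:
  \begin{enumerate}
  \item $x=\bigsqcup\{a\in J\mid a\ll x\}$;
  \item the set $\{y\mid x\ll y\}$ is open.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (1) The element $x$ is the join of all $z\ll x$. Each such $z$ is a
  join of basis elements, and these are again way-below $x$.

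  (2) The set is upward-closed. Let $x\ll\bigsqcup D$ with $D$
  directed. The set $\{z\mid z\ll d\text{ for some }d\in D\}$ is
  closed under finite joins, hence directed, and its join is
  $\bigsqcup D$. Thus $x\sqsubseteq z\ll d$ for some $z$ and some
  $d\in D$.
\end{proof}

\subparagraph*{Galois Connections:} A map between complete lattices is
the left adjoint of a Galois connection iff it preserves all joins. As
in \cite{BGKM23,KM26}, we fix monotone functions $\lo\colon\LL\to\LL$
and $\be\colon\BB\to\BB$ and a left adjoint $\alpha\colon\LL\to\BB$
with $\alpha\circ\lo=\be\circ\alpha$.

\section{Witnesses}
\label{sec:witnesses}

From now on $\LL$ is continuous with join basis $\JL$, and we are in
one of the following two cases. Each comes with a set $\Pos$ of
\emph{positions}.
\begin{description}
\item[Primal case:] $\BB$ is continuous, $\Pos=\JB$ is a join basis of
  $\BB$ consisting of irreducibles, and $\be$ is continuous.
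\item[Dual case:] $\BB$ is co-continuous, $\Pos=\MB$ is a meet basis
  of $\BB$ not containing $\top$, and $\be$ is co-proper wrt.\ $\MB$.
\end{description}

\begin{definition}[witness, degree \cite{KM26}]
  An element $a\ll\mu\lo$ is a \emph{primal witness} for $b$ if
  $b\ll\alpha(a)$, and a \emph{dual witness} for $b$ if
  $\alpha(a)\not\sqsubseteq b$. For $f\in\{\lo,\be\}$, the
  \emph{degree} $\degr_f(x)$ is the least ordinal $i$ with
  $x\ll f^i(\bot)$, and the \emph{co-degree} $\cdegr_f(x)$ is the
  least $i$ with $f^i(\bot)\not\sqsubseteq x$, if such an ordinal
  exists.
\end{definition}

To express both variants at once, we define a monotone map
$\beta\colon\BB\to\mathcal{P}(\Pos)$ by
\[
  \beta(d)=
  \begin{cases}
    \{b\in\JB\mid b\ll d\} & \text{in the primal case,}\\
    \{b\in\MB\mid d\not\sqsubseteq b\} & \text{in the dual case,}
  \end{cases}
\]
and abbreviate
\[ \sem{\ell}=\beta(\alpha(\ell)),\qquad P_i=\beta(\be^i(\bot)). \]
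In either case, $a$ is a witness for a position $b$ iff $a\ll\mu\lo$
and $b\in\sem{a}$.

We call the positions in $\beta(\mu\be)$ \emph{valid}. The \emph{rank}
$\rk(b)$ of a valid position is the least $i$ with $b\in P_i$. It
equals $\degr_\be(b)$ in the primal case and $\cdegr_\be(b)$ in the
dual case. Since the sets $P_i$ increase with $i$, the set $P_i$
consists of the valid positions of rank at most~$i$.

\begin{example}[Bisimilarity]
  We borrow the running example of \cite{KM26}, where the hypotheses
  of both cases are checked. Let $(X,\to)$ be a finitely branching
  transition system. Then $\BB$ is the lattice of relations on $X$
  ordered by $\supseteq$, and $\be$ is the bisimulation map. The
  lattice $\LL$ consists of the sets of predicates on $X$, with the
  singletons as basis. The function $\lo$ forms all predicates
  $\Diamond Y$, where $Y$ is a Boolean combination of given
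  predicates, and $\alpha$ relates the states that no given predicate
  separates.

  A pair of states determines a primal position (the complement of its
  singleton) and a dual position (its singleton). If we identify
  positions with pairs, then in both cases $\beta(R)$ is the
  complement of $R$, and $\sem{\ell}$ is the set of pairs separated by
  a predicate in $\ell$.
\end{example}

\section{Games}

We recall the primal way-below game and the dual game of \cite{KM26},
which are variants of the fixpoint game in \cite{BKMP19}.

\subsection{Primal and Dual Game}

\begin{definition}
  In a round starting at $b\in\Pos$, player $\exists$ makes a
  \emph{move} $d\in\BB$, and player $\forall$ gives an \emph{answer}
  $b'\in\Pos$, at which the next round starts. The rules are:
  \begin{center}
    \begin{tabular}{l|c|c|c}
      Game & Move of $\exists$ & Answer of $\forall$ & Attacker \\ \hline
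      primal & $b\ll\be(d)$ & $b'\ll d$ & $\exists$ \\
      dual & $\be(d)\sqsubseteq b$ & $d\wal b'$ & $\forall$
    \end{tabular}
  \end{center}
  A player who is stuck loses, and the attacker loses all infinite
  plays.
\end{definition}

A set $P\subseteq\Pos$ lets the attacker play the round at $b$ if
$\bigsqcup P$ is a move (primal game), or if $P$ contains an answer to
every move (dual game). We collect these positions $b$ in the set
\[
  \pre(P)=
  \begin{cases}
    \{b\in\JB\mid b\ll\be(\bigsqcup P)\} & \text{(primal),}\\
    \{b\in\MB\mid \text{if }\be(d)\sqsubseteq b\text{, then }
    d\wal b'\text{ for some }b'\in P\} & \text{(dual).}
  \end{cases}
\]
The function $\pre$ is monotone. The finitary strategies of
\cite[Propositions~12 and~15]{KM26} now have a common description.

\begin{definition}[finitary strategy]
  A \emph{finitary strategy} $S$ assigns to each valid position $b$ a
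  finite set $S(b)$ of valid positions of rank less than $\rk(b)$ such
  that $b\in\pre(S(b))$.
\end{definition}

To follow $S$ at $b$, the attacker plays $\bigsqcup S(b)$ in the
primal game, and picks an answer from $S(b)$ in the dual game.

\subsection{The Galois Connection of a Game}

\begin{proposition}
  \label{prop:key}
  In both the primal and the dual case:
  \begin{enumerate}
  \item $\beta$ preserves all joins;
  \item $\beta\circ\be=\pre\circ\beta$;
  \item if $b\in\pre(P)$, then $b\in\pre(F)$ for some finite
    $F\subseteq P$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  \emph{Primal case.} (1) If $b\ll\bigsqcup Y$, then
  $b\ll\bigsqcup F$ for a finite $F\subseteq Y$ by
  Lemma~\ref{lem:basic}(2), so $b\ll y$ for some $y\in F$ by
  irreducibility. The converse is monotonicity of $\beta$.

  (2) This holds because $\bigsqcup\beta(d)=d$ by
  Lemma~\ref{lem:basic}(1).

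  (3) The set $\{d\mid b\ll\be(d)\}$ is open, by
  Lemma~\ref{lem:basic}(2) and continuity of $\be$. It contains
  $\bigsqcup P$, and hence $\bigsqcup F$ for a finite $F\subseteq P$.

  \smallskip\noindent
  \emph{Dual case.} (1) We have $\bigsqcup Y\not\sqsubseteq b$ iff
  $y\not\sqsubseteq b$ for some $y\in Y$.

  (2) By the dual of Lemma~\ref{lem:basic}(1), each $d\in\BB$ is the
  meet of the answers to $d$. So $e\sqsubseteq d$ iff $e$ is below
  every answer to $d$, that is, iff $\beta(e)$ contains no answer to
  $d$. Therefore
  \[
    b\notin\pre(\beta(e))
    \iff \be(d)\sqsubseteq b\text{ for some }d\sqsupseteq e
    \iff \be(e)\sqsubseteq b
    \iff b\notin\beta(\be(e)).
  \]

  (3) The sets $\{d\mid d\wal b'\}$ for $b'\in P$ are co-open by the
  dual of Lemma~\ref{lem:basic}(2). The condition $b\in\pre(P)$ says
  that they cover the co-compact set $\{d\mid\be(d)\sqsubseteq b\}$.
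  Take a finite subcover.
\end{proof}

\begin{proposition}
  \label{prop:strategy}
  In both cases a finitary strategy exists. The rank of a valid
  position $b$ is a positive integer, and every finitary strategy wins
  for the attacker from $b$ within $\rk(b)$ rounds.
\end{proposition}

\begin{proof}
  Parts~1 and~2 of Proposition~\ref{prop:key} give
  \begin{equation}
    \label{eq:stages}
    P_0=\emptyset,\qquad P_{i+1}=\pre(P_i),\qquad
    P_\lambda=\bigcup\nolimits_{i<\lambda}P_i
    \quad\text{for limit ordinals }\lambda .
  \end{equation}
  So the rank of a valid position $b$ is a successor $i+1$, and
  $b\in\pre(P_i)$. Part~3 yields a finite $S(b)\subseteq P_i$ with
  $b\in\pre(S(b))$. This proves existence.

  Now let $S$ be any finitary strategy. If the members of $S(b)$ have
  finite rank, then $S(b)\subseteq P_n$ for some $n<\omega$, and
  $b\in\pre(P_n)=P_{n+1}$. By induction all ranks are finite.

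  An attacker who follows $S$ at a position of rank $i+1$ is not
  stuck, and the next position, if there is one, lies in $P_i$. In the
  dual game it even lies in $S(b)$, and in the primal game it is
  way-below $\bigsqcup S(b)\sqsubseteq\be^i(\bot)$. As $P_0$ is empty,
  the opponent is stuck within $i+1$ rounds.
\end{proof}

\begin{remark}
  \label{rem:irreducible}
  This proof uses Proposition~\ref{prop:key}(1) only for the empty
  join and for directed joins. In the primal case, these are preserved
  as soon as $\bot\notin\JB$, by Lemma~\ref{lem:basic}(2). Parts~2
  and~3 do not use irreducibility either. Hence
  Proposition~\ref{prop:strategy} also applies to the primal game on
  $\lo$, provided that $\lo$ is continuous and $\bot\notin\JL$.
\end{remark}

\begin{example}[Apartness]
  \label{ex:apart}
  In the running example, Proposition~\ref{prop:key}(2) shows that
  both games have the same function $\pre$. A pair $(x_1,x_2)$ lies in
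  $\pre(P)$ iff $x_1$ has a successor $y_1$ with $(y_1,y_2)\in P$ for
  all successors $y_2$ of $x_2$, or the symmetric condition holds.
  This is the inductive rule for apartness \cite{GJ21}.
\end{example}

\section{Transforming Witnesses and Winning Strategies}

We now compose the two left adjoints. The map
$\sem{-}=\beta\circ\alpha$ preserves all joins, so
Lemma~\ref{lem:basic}(1) and Proposition~\ref{prop:key}(2) give, for
all $\ell\in\LL$,
\begin{align}
  \sem{\ell} &= \bigcup\{\sem{a}\mid a\in\JL,\ a\ll\ell\},
  \label{eq:join}\\
  \sem{\lo(\ell)} &= \beta(\be(\alpha(\ell))) = \pre(\sem{\ell}).
  \label{eq:step}
\end{align}

\subsection{Auxiliary Functions}

Let $f\in\{\id,\lo\}$. An \emph{auxiliary function} $W_f$ takes a
position $b$ and a finite set $A\subseteq\JL$ with
$b\in\sem{f(\bigsqcup A)}$. It returns some $a\in\JL$ with
$a\ll f(\bigsqcup A)$ and $b\in\sem{a}$. Such functions exist
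by~\eqref{eq:join}. Unfolding $\beta$ gives the specification of
$W_{p,f}$ in the primal case and of $W_{d,f}$ in the dual case
\cite[Section~5.1]{KM26}.

\subsection{Transforming Strategies along the Composed Connection}

We first pass from witnesses to strategies, as in
\cite[Propositions~17 and~20]{KM26}. The main theorem does not depend
on this direction.

\begin{proposition}
  \label{prop:converse}
  In either case, assume in addition that $\lo$ is continuous and
  $\bot\notin\JL$. Let $S_\lo$ be a finitary strategy for the primal
  game on $\lo$ (cf.\ Remark~\ref{rem:irreducible}). Let $a\in\JL$ be
  a witness for a position $b$, and put $A=S_\lo(a)$.

  Then the attacker can play the round at $b$ so that any resulting
  position $b'$ lies in $\sem{\bigsqcup A}$. The element
  $a'=W_\id(b',A)$ is a witness for $b'$ with
  $\degr_\lo(a')<\degr_\lo(a)$. By repeating this step the attacker
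  wins.
\end{proposition}

\begin{proof}
  Put $e=\alpha(\bigsqcup A)$, so that $\beta(e)=\sem{\bigsqcup A}$.
  From $a\sqsubseteq\lo(\bigsqcup A)$ and~\eqref{eq:step} we get
  $b\in\beta(\be(e))=\pre(\beta(e))$. In the primal game, $e$ is
  therefore a move, and its answers form the set $\beta(e)$. In the
  dual game, every move has an answer in $\beta(e)$. If
  $\degr_\lo(a)=i+1$, then $a'\ll\bigsqcup A\sqsubseteq\lo^i(\bot)$,
  so $a'$ is a witness for $b'$ of degree at most $i$. Hence the play
  is finite, and the attacker is never stuck.
\end{proof}

We come to the main theorem, which comprises
\cite[Theorems~18 and~21]{KM26}.

\begin{theorem}
  \label{thm:main}
  Let $\LL$ be a continuous lattice with join basis $\JL$, let
  $\lo\colon\LL\to\LL$ and $\be\colon\BB\to\BB$ be monotone, and let
  $\alpha\colon\LL\to\BB$ be a left adjoint with
  $\alpha\circ\lo=\be\circ\alpha$. Assume the primal or the dual case
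  of Section~\ref{sec:witnesses}.

  Then a finitary (winning) strategy $S$ and an auxiliary function
  $W_\lo$ exist. For every choice of these, the recursion
  \[ \wit(b)=W_\lo(b,\wit[S(b)]), \]
  with base case $S(b)=\emptyset$, is well-defined on all valid
  positions and takes values in $\JL$. Moreover:
  \begin{itemize}
  \item In the primal case, for all $b\in\JB$ with $b\ll\mu\be$, the
    element $\wit(b)$ is a primal witness for $b$ and
    $\degr_\lo(\wit(b))\le\degr_\be(b)$.
  \item In the dual case, for all $b\in\MB$ with
    $\mu\be\not\sqsubseteq b$, the element $\wit(b)$ is a dual witness
    for $b$ and $\degr_\lo(\wit(b))\le\cdegr_\be(b)$.
  \end{itemize}
\end{theorem}

\begin{proof}
  Existence follows from Proposition~\ref{prop:strategy}
  and~\eqref{eq:join}. We show by induction on $\rk(b)$ that $\wit(b)$
  is a well-defined element of $\JL$ with
  \[
    b\in\sem{\wit(b)}\qquad\text{and}\qquad
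    \wit(b)\ll\lo^{\rk(b)}(\bot).
  \]
  As $\lo^{\rk(b)}(\bot)\sqsubseteq\mu\lo$, this proves all remaining
  claims.

  Let $\rk(b)=i+1$. By the induction hypothesis,
  $\ell=\bigsqcup\wit[S(b)]$ is defined and satisfies
  $S(b)\subseteq\sem{\ell}$ and $\ell\sqsubseteq\lo^i(\bot)$. This
  includes the case $S(b)=\emptyset$, where $\ell=\bot$.
  By~\eqref{eq:step},
  \[ b\in\pre(S(b))\subseteq\pre(\sem{\ell})=\sem{\lo(\ell)}. \]
  So $W_\lo$ can be applied to $(b,\wit[S(b)])$. Its value
  $\wit(b)\in\JL$ satisfies $b\in\sem{\wit(b)}$ and
  $\wit(b)\ll\lo(\ell)\sqsubseteq\lo^{i+1}(\bot)$.
\end{proof}

K\"onig and Messing also extract from the construction a move in the
game on $\lo$ \cite[Propositions~29 and~30]{KM26}. We recover it as
follows.

\begin{corollary}
  In the situation of Theorem~\ref{thm:main}, we have
  $\degr_\lo(\wit(b))=\rk(b)$, and no witness for $b$ has smaller
  degree. The finite set $A=\wit[S(b)]$ satisfies
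  $\wit(b)\ll\lo(\bigsqcup A)$, and every $a'\ll\bigsqcup A$, as well
  as every $a'\in A$, has smaller degree than $\wit(b)$.
\end{corollary}

\begin{proof}
  By~\eqref{eq:step} and preservation of joins, the sets
  $\sem{\lo^j(\bot)}$ obey the recursion~\eqref{eq:stages}, so they
  equal $P_j$. A witness for $b$ of degree $j$ thus forces
  $b\in P_j$, that is, $\rk(b)\le j$. Together with the theorem this
  gives the first claim. For $\rk(b)=i+1$, the proof of the theorem
  shows that $\wit(b)\ll\lo(\bigsqcup A)$ and that all members of $A$
  are way-below $\lo^i(\bot)$. This gives the second claim.
\end{proof}

\begin{example}[Witness Construction]
  Let $b=(x_1,x_2)$ be a non-bisimilar pair. By
  Example~\ref{ex:apart}, and up to symmetry, $x_1$ has a successor
  $y_1$ with $(y_1,y_2)\in S(b)$ for all successors $y_2$ of $x_2$.
  For each $y_2$, either the predicate in $\wit(y_1,y_2)$ or its
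  complement contains $y_1$ but not $y_2$. Let $Y$ be the intersection
  of these sets. Then $\Diamond Y$ contains $x_1$ but not $x_2$, so we
  may take $\wit(b)=\{\Diamond Y\}$. This is the familiar
  distinguishing formula \cite{HM85,Cle90}.
\end{example}

\section{Case Study: Termination Probabilities}

We illustrate the second Galois connection on the Markov chain
instance of \cite{KM26}. Let $X$ be a finite set of states,
$T\subseteq X$ the set of terminal states, and $\delta(x)$ the
successor distribution of a state $x\notin T$.

\subparagraph*{Lattices and Functions:} On $\BB=[0,1]^X$, the value
$\be(d)(x)$ is $1$ for $x\in T$ and $\sum_y\delta(x)(y)\cdot d(y)$
otherwise. The lattice $\LL$ consists of sets of finite trees. The
function $\lo$ produces a leaf for each terminal state, and places
given trees with distinct roots below a non-terminal state $x$. A
terminal leaf has value $1$. The value of any other tree is the sum of
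the values of its immediate subtrees, each weighted with the
probability that $\delta(x)$ assigns to its root. Finally,
$\alpha(\ell)(x)$ is the supremum of the values of the trees in $\ell$
with root $x$.

\subparagraph*{Primal and Dual Case:} A position is given by a state
$x$ and a threshold $c$. In the primal case $c>0$, and the position is
the function with value $c$ at $x$ and $0$ elsewhere. In the dual case
$c<1$, and the value elsewhere is $1$. With
$d_P(y)=\sup\{c\mid(y,c)\in P\}$, both cases give
\[
  \beta(d)=\{(x,c)\mid c<d(x)\},\qquad
  \pre(P)=\{(x,c)\mid c<\be(d_P)(x)\}.
\]
For the dual case, note that $P$ contains no answer to $d$ iff
$d_P\le d$. Apart from the thresholds $0$ and $1$, the two games thus
have the same function $\pre$. This accounts for the observation in
\cite{KM26} that their strategies are computed in the same way.

Let $(x,c)$ be valid. If $x\in T$, the leaf $x$ is a witness.
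Otherwise we keep, for each state occurring in $S(x,c)$, the position
with the largest threshold, and place the witnesses of these positions
below $x$. The value of this tree is at least $\be(d_{S(x,c)})(x)>c$.

\section{Conclusion}
\label{sec:conclusion}

We have proved the primal and the dual witness construction of
\cite{KM26} by one induction. The hypotheses that distinguish the two
cases enter the construction only through Proposition~\ref{prop:key}.
As in \cite{KM26}, the strategy and the auxiliary function involve
choices, and we make no claim about computing them on arbitrary
lattices.

Several ingredients have a long history. Transferring fixpoint
iterations along a left adjoint is standard in abstract interpretation
\cite{CC79}, and Beohar, Gurke, K\"onig and Messing \cite{BGKM23} base
their account of Hennessy-Milner theorems on it. The function $\pre$
and the sets $P_i$ are modelled on the controllable predecessor and
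the attractor in reachability games \cite{GTW02}. One may also read
$\pre$ as a finitary rule set in the sense of Aczel \cite{Acz77}. The
primal map $\beta$ is a version of the join-preserving map that occurs
in Raney's work on completely distributive lattices \cite{Ran53}.

The closest precursor of our argument is due to Baldan, K\"onig and
Padoan \cite{BKP20}, who prove a fixpoint game correct by means of a
Galois connection between a lattice and the powerset of a basis. There
the left adjoint is the join, which goes from the powerset to the
lattice. Our left adjoint $\beta$ goes the other way, and this is what
allows us to compose it with $\alpha$.

For particular kinds of systems, it is well known how to turn
inductive evidence into formulas. Geuvers and Golov \cite{GG22} do so
for apartness proofs, and Turkenburg et al.\ \cite{TBBKR26} for
derivations of lower bounds on behavioural distances. Forster et al.\
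\cite{FSWKN26} extract formulas from Spoiler strategies for
threshold-based distances. The induction in Theorem~\ref{thm:main}
follows this pattern, and Proposition~\ref{prop:key} shows that both
lattice games fit it.

\appendix

\section{Two Misprints in the Original Statements}
\label{app:misprints}

In two places Theorem~\ref{thm:main} follows what is used and proved
in \cite{KM26} rather than what is printed there. The following
examples show that this is necessary. In both of them $\LL=\BB$ is
finite, $\alpha$ is the identity and $\lo=\be$ is constantly $\top$,
so all continuity and compactness assumptions hold.

\begin{example}[Irreducibility]
  Section~5.1 of \cite{KM26} requires the members of $\JB$ to be
  irreducible when it introduces $W_{p,f}$, whereas the opening of
  Section~5.2 names $\JL$. We need no irreducibility in $\JL$, but the
  condition on $\JB$ cannot be dropped. Take the lattice
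  $\mathcal{P}(\{1,2\})$, with the singletons as $\JL$ and all
  non-empty sets as $\JB$. Then $\{1,2\}\ll\mu\be$, but $\{1,2\}$ has
  no primal witness in $\JL$.
\end{example}

\begin{example}[Degree and Co-degree]
  The bound in \cite[Theorem~21]{KM26} is printed with the degree of
  the position, whereas \cite[Proposition~30]{KM26}, from which it is
  derived, has the co-degree. The co-degree is the correct one. Take
  the lattice $\{\bot,\top\}$ with $\JL=\{\top\}$ and $\MB=\{\bot\}$.
  The position $\bot$ has degree $0$ and co-degree $1$, and its only
  dual witness $\top$ has degree~$1$.
\end{example}

\end{document}
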